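# Nearly Distribution-Free Critical Values for the ∞→1 Network Test When Degrees Are Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does the null distribution of Auerbach's ∞→1 analogue of the Kolmogorov–Smirnov statistic depend on the random graph model? This paper shows that it depends very little, provided that links are independent and the average square-root degree of the graph on which the two networks disagree is large. Divided by the sum of these square-root degrees, the statistic asymptotically lies between $2\mathsf P_*\approx1.526$ and $\sqrt{8/\pi}\approx1.596$, where $\mathsf P_*$ is the Parisi constant. Degree heterogeneity and clustering are unrestricted, and neither constant can be improved. The lower constant can be attained only if an explicit index of degree imbalance across links vanishes. For directed and bipartite networks, the degrees also give a closed-form p-value that is valid in every sample. The lower constant and its sharpness use recent theorems of Lopatto and of Chen, Issa and Mourrat.

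## 1 Introduction

Much of the appeal of the Kolmogorov–Smirnov (KS) test is that one table of critical values serves every continuous distribution. Auerbach (2019) proposes an analogue for networks, based on the ∞→1 norm of the difference between two adjacency matrices. It comes with no such table. Its null model has a free parameter for every pair of agents, and simulating its reference distribution means solving an NP-hard problem in every draw. Auerbach therefore implements a semidefinite relaxation.

Is there a table for the unrelaxed statistic? This paper shows that when degrees are large there very nearly is. For each agent, count the links on which the two networks disagree, and let $\hat\sigma$ be the sum of the square roots of these counts. If $\hat\sigma$ grows faster than the number of agents, then every fixed-level critical value is eventually within about 2.3 percent of $1.561\,\hat\sigma$. The lemma behind Auerbach's analysis states the constants $0.56$ and $2$. The sharp constants are $2\mathsf P_*$ and $\sqrt{8/\pi}$.

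Section 2 sets out the model and discusses earlier work. Section 3 gives a finite-sample bound on the randomization p-value for directed and bipartite networks. Section 4 contains the main results. Section 5 shows that both constants are attained. Proofs are in the appendix.

A second finding is that the remaining dependence on the model is real. The smallest ratio is the one produced by the Sherrington–Kirkpatrick (SK) spin glass. Any nonvanishing imbalance between the degrees of agents and those of their partners raises the ratio strictly.

To see where the constants come from, think of each agent as choosing a sign to match the noise in its row. If the choices did not interact, each agent would earn the mean absolute value of a Gaussian, which gives $\sqrt{8/\pi}$. Because they do interact, agents do better by committing to their signs gradually. A common schedule of commitment earns $2\mathsf P_*$ on every network of large degree. When partners have unequal degrees, the total rises if the agents who matter most to their partners commit slightly earlier.

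## 2 Framework

### 2.1 Model

Two networks on the agents $[N]$ have symmetric, real-valued adjacency matrices $D_1,D_2$ with zero diagonals. The variables $\{D_{ij,t}\}_{i<j,\,t\in[2]}$ are independent, with distribution functions $F_{ij,t}$. A directed or bipartite network with matrix $D^\star$ is represented by $\begin{pmatrix}0&D^\star\\ D^{\star\top}&0\end{pmatrix}$.

### 2.2 Testing problem

The null hypothesis is $H_0:F_{ij,1}=F_{ij,2}$ for all $i,j$. Write
$$\|A\|=\|A\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^N}x^\top Ay=\max_{x,y\in[-1,1]^N}x^\top Ay .$$
The statistic is
$$T(D_1,D_2)=\max_{s\in\mathbb R}\|\Delta(s)\|,\qquad \Delta(s)=\mathbb 1\{D_1\le s\}-\mathbb 1\{D_2\le s\}.$$
All results concern $T$ and not its semidefinite relaxation. The Parisi constant is
$$\mathsf P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{x\in\{\pm1\}^n}\sum_{i<j}g_{ij}x_ix_j,$$
where the $g_{ij}$ are independent standard Gaussians. Decimal values involving it use the standard numerical evaluation $\mathsf P_*\approx0.7632$.

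For arbitrary variances, bounds on the ∞→1 norm up to constant factors are given by Gittens and Tropp (2009) and Auerbach (2019, Lemma 2). The sharp results known to me require equal degrees or finitely many types of agent.

Dembo, Montanari and Sen (2017) find the Parisi constant in cuts of Erdős–Rényi and random regular graphs. El Alaoui, Montanari and Sellke (2023) reach it on regular, locally treelike graphs, under a full replica symmetry breaking hypothesis. The preprint arXiv:2612.39737 treats spin glasses on regular graphs of large degree, including a lower bound and universality without vertex-transitivity. No novelty is claimed here for the equal-degree case of the lower bound. With finitely many types, Bates and Sohn (2025) bound balanced models below by one-type models, and Chen, Issa and Mourrat (2026) identify the limiting free energy. Norms of rectangular matrices with identically distributed entries are studied in arXiv:2612.41302.

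This paper allows arbitrary variances, so that degrees may differ by unbounded factors. Its lower bound adapts the incremental message passing of Montanari (2019). Type-dependent schedules appear in Huang and Sellke (2023) for spherical models, and recursions that delete visited vertices appear in Weitz (2006). For bipartite Gaussian matrices the upper constant is the classical replica-symmetric bound (see Stojnic 2013). Undirected networks need a different comparison, because each link enters $x^\top Ay$ twice.

## 3 Randomization procedure

Auerbach's procedure exchanges $D_{ij,1}$ and $D_{ij,2}$ with probability one half, independently across pairs. This replaces $\Delta_{ij}(s)$ by $\Delta^r_{ij}(s)=\zeta_{ij}\Delta_{ij}(s)$, where the $\zeta_{ij}=\zeta_{ji}$ are independent uniform signs. Let $T^r=\max_s\|\Delta^r(s)\|$, and let $\mathbb P^r$ denote probability given the data. The *disagreement degrees*
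$$\hat d_i(s)=\sum_j|\Delta_{ij}(s)|$$
are unchanged by the exchanges.

Let $\mathcal S$ contain one threshold for each distinct nonzero matrix $\Delta(s)$. Then $|\mathcal S|\le N^2$, and $|\mathcal S|\le1$ for unweighted networks. Define
$$\phi_d(m)=(\cosh m)^{-d/2}\,2^{-d}\sum_{k=0}^d\binom dk e^{m|2k-d|},\qquad \hat p(t)=\sum_{s\in\mathcal S}\inf_{m>0}e^{-mt/2}\prod_{i}\phi_{\hat d_i(s)}(m).$$

**Proposition 1.** *If the networks are directed or bipartite, then $\mathbb P^r(T^r\ge t)\le\hat p(t)$ for every $t>0$.*

Under $H_0$, $\mathbb P^r(T^r\ge T)$ is a valid p-value. Hence so is $\hat p(t)$ for any data-dependent $t\in(0,T]$, such as the best value of $x^\top\Delta(s)y$ found by local search. Neither simulation nor exact optimization is needed.

## 4 Sharp bounds on the critical value

### 4.1 Assumptions and constructions

A *noise matrix* is a symmetric $N\times N$ matrix $W$ with zero diagonal whose entries above the diagonal are independent, have mean zero, satisfy $|W_{ij}|\le2$, and have variances $v_{ij}\le1$. Examples are $\Delta(s)-\mathbb E\Delta(s)$ and, given the data, $\Delta^r(s)$.

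Omitting agents whose rows are identically zero, define
$$d_i=\sum_jv_{ij},\qquad \sigma=\sum_i\sqrt{d_i},\qquad Q_{ij}=\frac{v_{ij}}{d_i},\qquad b_j=\sum_i\sqrt{d_i}\,Q_{ij},\qquad \kappa=\frac1{2\sigma}\sum_j\big|b_j-\sqrt{d_j}\big|.$$

To interpret $\kappa\in[0,1]$, draw an agent with probability proportional to $\sqrt{d_i}$, and then draw a partner using $Q$. The index $\kappa$ is the total variation distance between the laws of the agent and the partner. It is zero when linked agents have equal degrees.

### 4.2 Results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Put*
$$\Lambda(\kappa)=\max\big\{2\mathsf P_*+c\kappa^2,\ \sqrt{8/\pi}\,\kappa\big\}.$$
*For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that every noise matrix with $\sigma>0$ satisfies*
$$(\Lambda(\kappa)-\varepsilon)\,\sigma-C_\varepsilon N\ \le\ \mathbb E\|W\|\ \le\ \big(\sqrt{8/\pi}+\varepsilon\big)\sigma+C_\varepsilon N .$$

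The remainder is negligible as soon as $\sigma/N\to\infty$, however slowly. There is no condition on the largest degree, the smallest degree, or the number of short cycles.

For the test, let $\hat\sigma=\max_s\sum_i\hat d_i(s)^{1/2}$. Let $\hat\kappa$ be the index of the array $v_{ij}=|\Delta_{ij}(s)|$ at the smallest maximizing $s$.

**Theorem 2.** *For every $\varepsilon>0$ there is $K<\infty$ such that, for all data with $\hat\sigma\ge KN$,*
$$\mathbb P^r\Big(T^r/\hat\sigma\notin\big[\Lambda(\hat\kappa)-\varepsilon,\ \sqrt{8/\pi}+\varepsilon\big]\Big)\le2N^2\exp\big(-\varepsilon^2\sqrt N/16\big).$$
*Under $H_0$, the same quantity bounds the probability that $\hat\sigma\ge KN$ and $T(D_1,D_2)/\hat\sigma$ lies outside this interval.*

Thus, when $\hat\sigma/N\to\infty$, the randomization p-value tends to zero if $T\ge1.60\,\hat\sigma$ and to one if $T\le1.52\,\hat\sigma$. Some condition on degrees is needed. If the networks disagree on a perfect matching, then $T=\hat\sigma=N$.

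As with the KS statistic, the bounds yield a simultaneous confidence band. For unweighted networks write $\Delta=D_1-D_2$ and $\bar\sigma=\sum_i(\sum_j\mathbb E|\Delta_{ij}|)^{1/2}$. This is Auerbach's noise parameter.

**Corollary 1.** *Suppose that the networks are unweighted and $\bar\sigma/N\to\infty$. Consider the event that*
$$|x^\top(\Delta-\mathbb E\Delta)y|\le k\hat\sigma\quad\text{for all }x,y\in[-1,1]^N .$$
*Its probability tends to one if $k>\sqrt{8/\pi}$. It tends to zero if $k<2\mathsf P_*$ and $\max_{ij}|\mathbb E\Delta_{ij}|\to0$.*

So when link probabilities differ by vanishing amounts, knowing the entire model would shorten this constant-width band by less than five percent.

## 5 Two demonstrations

The first demonstration shows that the interval cannot be narrowed.

**Theorem 3.** *Let $D_1^\star,D_2^\star$ be independent $N_1\times N_2$ matrices with independent Bernoulli$(p)$ entries, where $N_1\ge N_2$ and $N_2\,p(1-p)\to\infty$. In probability, $T/\hat\sigma\to2\mathsf P_*$ if $N_1=N_2$, and $T/\hat\sigma\to\sqrt{8/\pi}$ if $N_1/N_2\to\infty$.*

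The second shows that ordinary degree heterogeneity moves the critical value. Take undirected, unweighted networks that satisfy $H_0$, with disagreement probabilities $v_{ij}=\rho_Nw_iw_j$ and $N\rho_N\to\infty$. Let half of the agents have $w_i=1$ and half have $w_i=4$.

In the limit, the agent drawn in Section 4.1 has the high weight with probability $2/3$, and the partner has it with probability $4/5$. So $\kappa\to2/15$, and by Theorem 1 the ratio $\mathbb ET/\sigma$ stays bounded away from $2\mathsf P_*$. The same holds for any two distinct fixed positive weights.

## 6 Conclusion

With independent links and large average square-root degree, one number computed from the degrees determines the critical value of the ∞→1 statistic to within about 2.3 percent. No function of that number alone does better. The paper does not identify where a general network falls inside the interval, and it does not show that $\kappa\to0$ suffices for the lower endpoint. The constants $c$ and $C_\varepsilon$ are not evaluated, so Proposition 1 is the result to use in small directed or bipartite samples.

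## Appendix A: Proofs

### A.1 Proposition 1

Fix $i\ne j$ and a function $h$ on $\{\pm1\}^N$. Let $x^+$ and $x^-$ maximize $h$ subject to $x_ix_j=1$ and $x_ix_j=-1$ respectively. They agree in exactly one of the coordinates $i,j$, say $j$. For independent uniform signs $\zeta,\zeta',\zeta''$,
$$\max_x[h+\zeta'x_i+\zeta''x_j]\ge\zeta''x_j^++\max\{h(x^+)+\zeta'x_i^+,\ h(x^-)-\zeta'x_i^+\}.$$
The last maximum is independent of $\zeta''$ and has the law of $\max_x[h+\zeta x_ix_j]$. Therefore
$$\mathbb Ee^{m\max_x[h+\zeta x_ix_j]}\le(\cosh m)^{-1}\,\mathbb Ee^{m\max_x[h+\zeta'x_i+\zeta''x_j]}.$$

In the bipartite representation, $\|\Delta^r(s)\|/2=\max_x\sum_{i<j}\Delta_{ij}^r(s)x_ix_j$. Apply the last display to each of the $\frac12\sum_i\hat d_i(s)$ nonzero terms in turn, conditioning on all other signs. What remains is $\max_x\sum_iR_ix_i=\sum_i|R_i|$, where the $R_i$ are independent sums of $\hat d_i(s)$ signs. Hence
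$$\mathbb E^re^{m\|\Delta^r(s)\|/2}\le\prod_i\phi_{\hat d_i(s)}(m).$$
Markov's inequality and a union bound over $\mathcal S$ finish the proof. □

### A.2 Theorem 1

Deleting agents with $d_i=0$ only lowers $N$, so assume there are none. Let $G$ be the centered symmetric Gaussian matrix with independent entries of variance $v_{ij}$ above the diagonal. The matrix $Q$ is stochastic, with
$$Q_{ii}=0,\qquad Q_{ij}\le\min(1,1/d_i),\qquad \sum_id_iQ_{ij}=d_j .$$

Lemma 1 replaces $W$ by $G$, and Lemma 2 gives the upper bound. Lemmas 3 and 4 prepare the lower bound.

**Lemma 1.** *For an absolute constant $C$,*
$$\big|\mathbb E\|W\|-\mathbb E\|G\|\big|\le C\sum_id_i^{1/3}\le CN^{1/3}\sigma^{2/3}.$$

**Proof of Lemma 1.** The argument is Lindeberg's (see Chatterjee 2006), with a separate smoothing scale $\eta_i=d_i^{1/3}$ for each agent. Put $\omega_i=(x_i,y_i)\in\Omega=\{\pm1\}^2$ and $Z(\omega_i,\omega_j)=x_iy_j+x_jy_i$. With independent standard Gaussians $\{\xi_i(a)\}_{i\in[N],a\in\Omega}$, define
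$$\Psi(A)=\mathbb E_\xi\max_{\omega}\Big[\sum_{i<j}A_{ij}Z(\omega_i,\omega_j)+\sum_i\eta_i\xi_i(\omega_i)\Big].$$
Then $0\le\Psi(A)-\|A\|\le2\sum_i\eta_i$.

Fix $i<j$ and let $\eta=\min(\eta_i,\eta_j)$. For $k\in\{i,j\}$ write $\eta_k\xi_k=\eta\xi'_k+(\eta_k^2-\eta^2)^{1/2}\xi''_k$ with independent standard Gaussian vectors. Condition on everything except $\xi'=(\xi_i',\xi_j')\in\mathbb R^8$, and maximize over the states of the other agents first. As a function of $w=A_{ij}$, the conditional expectation is $\eta\,\Gamma((h+wZ)/\eta)$. Here $h\in\mathbb R^{\Omega^2}$ does not depend on $w$,
$$\Gamma(t)=\mathbb E\max_{a\in\Omega^2}\big(t_a+\langle n_a,\xi'\rangle\big),$$
and the $n_a$ are sixteen distinct fixed vectors of length $\sqrt2$. No three of them are collinear, since they lie on a sphere.

The Hessian of $\Gamma$ is bounded and Lipschitz. To see this, note that
$$\partial_a\Gamma(t)=\mathbb P(X_b\le t_a-t_b\text{ for all }b\ne a),\qquad X_b=\langle n_b-n_a,\xi'\rangle .$$
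The $X_b$ have positive variances and no two are perfectly correlated. The $b$th partial derivative of their joint distribution function at $u$ is the density of $X_b$ at $u_b$ times $\mathbb P(X_{b'}\le u_{b'}\ \forall b'\ne b\mid X_b=u_b)$. Both factors are bounded and Lipschitz in $u$, because each $X_{b'}$ has positive conditional variance given $X_b$.

It follows that $\partial_w^2\Psi$ is Lipschitz in $w$ with constant $C\eta^{-2}$. The variables $W_{ij}$ and $G_{ij}$ share their first two moments and have third absolute moments at most $2v_{ij}$. By Taylor's theorem, exchanging them changes $\mathbb E\Psi$ by at most $Cv_{ij}(\eta_i^{-2}+\eta_j^{-2})$. Summing over pairs gives $C\sum_id_i\eta_i^{-2}=C\sum_id_i^{1/3}$. The second inequality is Hölder's. □

**Lemma 2.** $\mathbb E\|G\|\le\sqrt{8/\pi}\,\sigma+3N^{2/3}\sigma^{1/3}$.

**Proof of Lemma 2.** The first step is a Gaussian comparison. Index $(x,y)$ by $x$ and $a_i=x_iy_i$. Put $e_{ij}=\mathbb 1\{a_i=a_j\}$, $Z_{ij}=x_ix_ja_ie_{ij}$ and $\rho_i=\sum_jv_{ij}e_{ij}$. With independent standard Gaussians $g_{i,+1},g_{i,-1}$, define
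$$H(x,a)=x^\top Gy=2\sum_{i<j}G_{ij}Z_{ij},\qquad K(x,a)=2\sum_i\sqrt{\rho_i}\,x_i\,g_{i,a_i}.$$

Take two configurations and mark the second with primes. Call $i$ *switched* if $a_i\ne a_i'$, and *flipped* if $a_i=a_i'$ and $x_i\ne x_i'$. A switched agent contributes $4(\rho_i+\rho_i')$ to $\mathbb E(K-K')^2$. A flipped agent contributes $4(\sqrt{\rho_i}+\sqrt{\rho_i'})^2\ge16\sum_jv_{ij}e_{ij}e'_{ij}$. So
$$\mathbb E(K-K')^2\ge4\sum_{i<j}v_{ij}(k_{ij}+k_{ji}),$$
where $k_{ij}=e_{ij}+e'_{ij}$ if $i$ is switched, $k_{ij}=4e_{ij}e'_{ij}$ if $i$ is flipped, and $k_{ij}=0$ otherwise. In every case $(Z_{ij}-Z_{ij}')^2\le k_{ij}+k_{ji}$:

- If both agents are switched, then $e_{ij}=e'_{ij}$, and the left side is at most $4e_{ij}$, which is the right side.
- If exactly one is switched, then $e_{ij}+e'_{ij}=1$ and both sides equal $1$.
- If neither is switched, the left side is $4e_{ij}$ when exactly one is flipped and is zero otherwise.

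Thus $\mathbb E(H-H')^2\le\mathbb E(K-K')^2$. The Sudakov–Fernique inequality gives $\mathbb E\|G\|\le\mathbb E\max K$.

The second step shows that optimizing the variances $\rho_i=d_i(1+a_i(Qa)_i)/2$ gains little. For $\delta>0$ and $t\in[-1,1]$ let
$$\varphi_i(t)=2\sqrt{d_i}\max_{b=\pm1}\sqrt{(1+\delta+bt)/2}\;|g_{i,b}|.$$
Then $\max K\le\max_a\sum_i\varphi_i((Qa)_i)$. The identity $2\max(|U|,|V|)=|U+V|+|U-V|$ gives
$$\mathbb E\varphi_i(t)=\sqrt{8(1+\delta)d_i/\pi}\quad\text{for every }t.$$

The functions $\varphi_i$ are independent, with Lipschitz constants at most $L_i=\sqrt{d_i/(2\delta)}\max_b|g_{i,b}|$, and $\mathbb EL_i^2\le d_i/\delta$. Let $\zeta_i$ be independent uniform signs. Symmetrization and contraction (Ledoux and Talagrand 1991), in their versions without absolute values, give
$$\mathbb E\max_a\sum_i(\varphi_i-\mathbb E\varphi_i)((Qa)_i)\le2\,\mathbb E\max_a\sum_i\zeta_iL_i(Qa)_i\le\frac2{\sqrt\delta}\sum_j\Big(\sum_i\frac{v_{ij}^2}{d_i}\Big)^{1/2}\le\frac{2N}{\sqrt\delta}.$$
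The last inequality uses Cauchy–Schwarz and $\sum_{i,j}v_{ij}^2/d_i\le N$. Take $\delta=(N/\sigma)^{2/3}$. □

Let $\gamma(\cdot)$ denote expectation over a standard Gaussian vector $z\in\mathbb R^L$. A *rule* of length $L$ consists of:

- positive numbers $\delta_1,\dots,\delta_L$;
- bounded Lipschitz functions $f_1=1,f_2,\dots,f_L$, orthonormal under $\gamma$, with $f_\ell$ depending only on $z_1,\dots,z_{\ell-1}$;
- a $C^2$ function $u:\mathbb R^L\to[-1,1]$ with bounded first and second derivatives.

**Lemma 3.** *Fix two rules of length $L$ and give each agent $i$ one of them, written $(\delta_{i\ell},f_{i\ell},u_i)$. Put $p_{i\ell}=\sum_jQ_{ij}\delta_{j\ell}$ and*
$$V_i=\sum_jQ_{ij}\sum_{\ell=1}^L\sqrt{\delta_{j\ell}/p_{i\ell}}\ \gamma(z_\ell u_i)\,\gamma(f_{j\ell}u_j).$$
*Then $\mathbb E\|G\|\ge2\sum_i\sqrt{d_i}\,V_i-C\sqrt{N\sigma}$, where $C$ depends only on the two rules.*

**Proof of Lemma 3.** Constants in this proof depend only on the rules. For $U\subset[N]$ and $i\notin U$, define $z_i^U\in\mathbb R^L$ by induction on $\ell$:
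$$z_{i\ell}^U=\sum_{j\notin U\cup\{i\}}G_{ij}\sqrt{\frac{\delta_{j\ell}}{d_i\,p_{i\ell}}}\ f_{j\ell}\big(z_j^{U\cup\{i\}}\big).\tag{1}$$
The vector $z_i^U$ involves no entry of $G$ with an index in $U$. So the multipliers of the $G_{ij}$ in (1) are independent of row $i$. Write $z_i=z_i^\emptyset$ and set $x_i=u_i(z_i)$, so that $\|G\|\ge x^\top Gx$.

Let $d^{-1}$ be the vector $(1/d_i)_i$, and put $\theta^{(m)}=\sum_{k=0}^mQ^kd^{-1}$. Call a nonnegative vector $e$ *small* if $e_i\le C(\theta_i^{(m)})^{1/2}$ for all $i$, for some constants $C$ and $m$. Sums of small vectors are small. By Jensen's inequality, $Qe$ is small when $e$ is. The vector with entries $\min(1,\theta^{(m)}_i)$ is small. Since $\sum_id_i\theta_i^{(m)}=(m+1)N$, two applications of Cauchy–Schwarz show that a small vector satisfies
$$\sum_i\sqrt{d_ie_i}\le C\sigma^{1/2}\Big(\sum_i\sqrt{d_i\theta_i^{(m)}}\Big)^{1/2}\le C\sqrt{N\sigma}.\tag{2}$$

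The first step bounds the effect of deleting one agent. For distinct $i,k\notin U$,
$$\mathbb E\big(z_{i\ell}^U-z_{i\ell}^{U\cup\{k\}}\big)^2\le C\theta_i^{(\ell-1)}.\tag{3}$$
Indeed, the difference of the two sums (1) has orthogonal terms. The term $j=k$ contributes at most $CQ_{ik}\le C/d_i$. The others vanish if $\ell=1$. If $\ell>1$, they contribute at most $C(Q\theta^{(\ell-2)})_i$, by induction and the Lipschitz property.

The second step is a law of large numbers over the partners of an agent. The claim is that for each $0\le\ell\le L$ there is a small $e$ with
$$\mathbb E\Big(\sum_{j\notin U\cup\{i\}}Q_{ij}\psi_j\big(z_j^{U\cup\{i\}}\big)-\sum_jQ_{ij}\gamma(\psi_j)\Big)^2\le e_i\tag{4}$$
whenever $i\notin U$, $|U|\le1$, and the $\psi_j$ are 1-Lipschitz functions of the first $\ell$ coordinates bounded by 1. For $\ell=0$ the functions are constant, and (4) follows from $Q_{ij}\le\min(1,1/d_i)$.

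Assume (4) for $\ell-1$. Condition on the entries of $G$ with no index in $U\cup\{i\}$. The first $\ell$ coordinates of $z_i^U$ are then centered Gaussian with covariance
$$\Sigma_{ab}=\sum_{j\notin U\cup\{i\}}Q_{ij}\sqrt{\frac{\delta_{ja}\delta_{jb}}{p_{ia}p_{ib}}}\ (f_{ja}f_{jb})\big(z_j^{U\cup\{i\}}\big).$$
By the induction hypothesis, orthonormality and the definition of $p_{ia}$, we have $\mathbb E\|\Sigma-I\|_F^2\le e_i'$ with $e'$ small. Coupling $\Sigma^{1/2}z$ with $z$ shows that, for a 1-Lipschitz function $\psi$ of these coordinates,
$$\big|\mathbb E[\psi(z_i^U)\mid\cdot\,]-\gamma(\psi)\big|\le\|\Sigma^{1/2}-I\|_F\le\|\Sigma-I\|_F.\tag{5}$$

Put $\bar\psi_j=\psi_j-\gamma(\psi_j)$. For $j\ne k$, the vectors $z_j^{\{k\}}$ and $z_k^{\{j\}}$ are independent given the entries with no index in $\{j,k\}$. So (5) gives
$$\big|\mathbb E\,\bar\psi_j(z_j^{\{k\}})\,\bar\psi_k(z_k^{\{j\}})\big|\le e_j'+e_k'.$$
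By (3), removing the superscripts costs at most $C(\theta_j^{(L)})^{1/2}+C(\theta_k^{(L)})^{1/2}$. Hence $|\mathbb E\bar\psi_j(z_j)\bar\psi_k(z_k)|\le e_j''+e_k''$ with $e''$ small, and
$$\mathbb E\Big(\sum_jQ_{ij}\bar\psi_j(z_j)\Big)^2\le4\min(1,1/d_i)+2(Qe'')_i.$$
Now drop the term with $j\in U$ and insert the superscript $U\cup\{i\}$. By (3), boundedness and Jensen's inequality, the resulting change has small mean square. This proves (4), and it establishes (5) for all $L$ coordinates.

The third step computes the mean of $x^\top Gx$. The vector $z_i$ depends on $G_{ij}=G_{ji}$ only through the explicit factor in (1). Gaussian integration by parts therefore gives
$$\mathbb E\,x^\top Gx=2\sum_{i,j}v_{ij}\,\mathbb E\Big[x_j\frac{\partial x_i}{\partial G_{ij}}\Big]=2\sum_i\sqrt{d_i}\sum_\ell\mathbb E\Big[\partial_\ell u_i(z_i)\sum_{j\ne i}Q_{ij}\sqrt{\frac{\delta_{j\ell}}{p_{i\ell}}}\,f_{j\ell}\big(z_j^{\{i\}}\big)\,u_j(z_j)\Big].$$
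Use (3) to replace $u_j(z_j)$ by $u_j(z_j^{\{i\}})$. Then use (4) to replace the inner sum by its Gaussian value. Finally use (5) to replace $\mathbb E\,\partial_\ell u_i(z_i)$ by $\gamma(\partial_\ell u_i)=\gamma(z_\ell u_i)$. Together these replacements change the $i$th sum over $\ell$ by at most $\sqrt{e_i}$, with $e$ small. Now apply (2). □

The rules will be built from the following known facts about the SK model. Let $\mathcal F(\beta)$ be its limiting free energy and $\mu_\beta$ its Parisi measure, and write $\mu(t)=\mu_\beta([0,t])$. Let $B$ be a Brownian motion, and let $\Phi$ and $X$ solve
$$\Phi_t+\tfrac{\beta^2}2\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log\cosh x,$$
$$dX_t=\beta^2\mu(t)\Phi_x(t,X_t)\,dt+\beta\,dB_t,\qquad X_0=0.$$
Put $M_t=\Phi_x(t,X_t)$ and $\chi_t=\Phi_{xx}(t,X_t)$.

**Theorem (Lopatto 2026, Theorem 1.1 and Section 2).** *For $\beta>1$, the support of $\mu_\beta$ is an interval $[0,q]$ with $0<q<1$, and $\mathbb EM_t^2=t$ on it. Moreover $|M_t|\le1$, $\chi_t>0$, $dM_t=\beta\chi_t\,dB_t$, and $\mathbb E\chi_t=\chi_0-\beta^2\int_0^t\mu(r)\,\mathbb E\chi_r^2\,dr$.*

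The proof also uses the identity $\mathcal F'(\beta)=\frac\beta2\big(1-\int t^2\,d\mu_\beta\big)$ (see Panchenko 2008). The next lemma is essentially a computation from Montanari (2019).

**Lemma 4.** *For $\beta>1$ let $A(t)=\mathbb E[M_tB_t]$. Then $q\ge1-1/\beta$, $A(q)\ge\mathsf P_*-2/\beta$, and $1-t\le A'(t)\le1$ on $[0,q]$.*

**Proof of Lemma 4.** Differentiating $\mathbb EM_t^2=t$ gives $\beta^2\mathbb E\chi_t^2=1$ on $[0,q]$. On $[q,1]$ we have $\mu=1$, so $\Phi=\log\cosh x+\beta^2(1-t)/2$ and $\mathbb E\chi_q=1-\mathbb EM_q^2=1-q$. Hence, for $t\le q$,
$$A'(t)=\beta\,\mathbb E\chi_t=a(t),\qquad\text{where }a(t)=\beta\int_t^1\mu(r)\,dr .$$
The function $a$ is concave and nonincreasing on $[0,1]$, with $a(1)=0$. Also $a(0)=\beta\chi_0=1$, since $\chi_0$ is deterministic. So $1-t\le a(t)\le1$, and in particular $\beta(1-q)=a(q)\le1$.

Finally, $\mathcal F$ is convex, $\mathcal F(0)=\log2$ and $\mathcal F(\beta)\ge\beta\mathsf P_*$. Therefore
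$$\int_0^1a=\beta\int_0^1r\mu(r)\,dr=\mathcal F'(\beta)\ge\mathsf P_*-1/\beta .$$
Subtract $\int_q^1a\le1/\beta$. □

**Proof of Theorem 1.** Each of $N^{1/3}\sigma^{2/3}$, $N^{2/3}\sigma^{1/3}$ and $\sqrt{N\sigma}$, multiplied by a constant depending only on $\varepsilon$, is at most $\varepsilon\sigma+C_\varepsilon N$. So Lemmas 1 and 2 give the upper bound. By Lemma 1 it remains to prove the lower bound for $G$, and an absolute multiple of $\varepsilon$ may replace $\varepsilon$. Let $J=\{j:b_j>\sqrt{d_j}\}$, so that $\sum_{j\in J}(b_j-\sqrt{d_j})=\kappa\sigma$.

The first step gives the term $\sqrt{8/\pi}\,\kappa$. Set $x_j=1$ on $J$ and $x_i=\operatorname{sign}\sum_{j\in J}G_{ij}$ off $J$. Entries of $G$ within $J$ or within its complement are independent of $x$. Writing $Q_{iJ}=\sum_{j\in J}Q_{ij}$,
$$\mathbb E\,x^\top Gx=\sqrt{8/\pi}\sum_{i\notin J}\sqrt{d_iQ_{iJ}}\ge\sqrt{8/\pi}\sum_{i\notin J}\sqrt{d_i}\,Q_{iJ}\ge\sqrt{8/\pi}\,\kappa\sigma .$$

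The second step builds rules from the martingale $M$. Fix $\beta=\max(10,2/\varepsilon)$, so that $q\ge0.9$ and $A(q)\ge\mathsf P_*-\varepsilon$. Take $t\in[0.1,0.2]$ and a power of two $n$. Divide each of $[0,t]$ and $[t,q]$ into $n$ equal parts. This gives points $0=\tau_0<\dots<\tau_L=q$ with $L=2n$. Put
$$\delta_\ell=\tau_\ell-\tau_{\ell-1},\qquad z_\ell=\frac{B_{\tau_\ell}-B_{\tau_{\ell-1}}}{\sqrt{\delta_\ell}},\qquad u=\mathbb E[M_q\mid z],\qquad Y_\ell=\mathbb E[M_{\tau_\ell}-M_{\tau_{\ell-1}}\mid z].$$

The $Y_\ell$ are the martingale differences of $u$ along $z_1,\dots,z_L$, and $\|Y_\ell\|_2^2\le\delta_\ell$. As $n\to\infty$, martingale convergence gives $\sum_\ell\|Y_\ell\|_2^2=\|u\|_2^2\to q$. Hence
$$\sum_\ell\big(\sqrt{\delta_\ell}-\|Y_\ell\|_2\big)^2\le q-\|u\|_2^2\to0 .$$

Set $f_1=1$ and $f_{\ell+1}=Y_\ell/\|Y_\ell\|_2$, taking $f_{\ell+1}=z_\ell$ if $Y_\ell=0$. These functions are orthonormal, with $\gamma(f_1u)=0$ and $\gamma(f_{\ell+1}u)=\|Y_\ell\|_2$. The sequence $\delta_\ell$ changes value at most once and is bounded by $1/n$. So
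$$\sum_\ell\big(\gamma(f_\ell u)-\sqrt{\delta_\ell}\big)^2\to0,\qquad\text{while}\qquad\gamma(z_\ell u)=\frac{A(\tau_\ell)-A(\tau_{\ell-1})}{\sqrt{\delta_\ell}}.\tag{6}$$

Now fix $h\in[0,0.1]$. Give agent $i$ this construction with $t_i=0.1+h\,\mathbb 1\{i\in J\}$, and put $\bar t_i=\sum_jQ_{ij}t_j$. Then $p_{i\ell}/\delta_{i\ell}$ equals $\bar t_i/t_i$ for $\ell\le n$ and $(q-\bar t_i)/(q-t_i)$ for $\ell>n$. Replacing $\gamma(f_{j\ell}u_j)$ by $\sqrt{\delta_{j\ell}}$ turns $V_i$ into $\sum_\ell\sqrt{p_{i\ell}}\,\gamma(z_\ell u_i)=V(t_i,\bar t_i)$, where
$$V(t,\bar t)=\sqrt{\frac{\bar t}{t}}\,A(t)+\sqrt{\frac{q-\bar t}{q-t}}\,\big(A(q)-A(t)\big).$$
We have $\delta_{j\ell}/p_{i\ell}\le2$ and $\sum_\ell\gamma(z_\ell u_i)^2\le1$. So by (6) and Cauchy–Schwarz, the replacement costs at most $\varepsilon$ for some $n$ depending only on $\varepsilon$ and $h$.

To meet the regularity required of a rule, approximate $u$ in $L^2(\gamma)$ by a smooth, compactly supported, $[-1,1]$-valued function. Approximate each $f_\ell$ by a bounded Lipschitz function of the same variables, and apply Gram–Schmidt in increasing order of $\ell$. Sufficiently close approximations change every $V_i$ by at most $\varepsilon$. Lemma 3 then gives
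$$\mathbb E\|G\|\ge2\sum_i\sqrt{d_i}\,V(t_i,\bar t_i)-4\varepsilon\sigma-C_{\varepsilon,h}\sqrt{N\sigma}.\tag{7}$$

The third step chooses $h$. The derivative of $V$ in $\bar t$ at $\bar t=t$ is
$$\lambda(t)=\frac q{2(q-t)}\Big(\frac{A(t)}t-\frac{A(q)}q\Big).$$
Lemma 4 gives $A(t)/t\ge1-t/2\ge0.9$. Also $A(q)/q\le\mathbb E|B_q|/q\le0.85$. So $\lambda\ge1/40$ on $[0.1,0.2]$.

On this range, $\lambda'$ and $\partial_{\bar t}^2V$ are bounded by absolute constants, because $0\le A'\le1$ and $q\ge0.9$. Thus, for an absolute $C_0\ge1$,
$$V(t_i,\bar t_i)\ge A(q)+\lambda(0.1)(\bar t_i-t_i)-C_0h^2 .$$
Since $\sum_i\sqrt{d_i}(\bar t_i-t_i)=h\sum_{j\in J}(b_j-\sqrt{d_j})=h\kappa\sigma$, it follows that
$$\sum_i\sqrt{d_i}\,V(t_i,\bar t_i)\ge\big(\mathsf P_*-\varepsilon+h\kappa/40-C_0h^2\big)\sigma .$$

Let $\kappa'$ be $\kappa$ rounded down to a multiple of $\varepsilon$, and take $h=\kappa'/(80C_0)$. Only finitely many values of $h$ occur, so the constant in (7) can be taken to depend on $\varepsilon$ alone. Since $\kappa'^2\ge\kappa^2-2\varepsilon$, the theorem follows with $c=1/(3200C_0)$. □

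### A.3 Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $K=\max(1,4C_{\varepsilon/4}/\varepsilon)$. By Theorem 1, $\mathbb E^r\|\Delta^r(s)\|\le(\sqrt{8/\pi}+\varepsilon/2)\hat\sigma$ for every $s$. At the maximizing $s$, this expectation is at least $(\Lambda(\hat\kappa)-\varepsilon/2)\hat\sigma$.

The norm $\|\Delta^r(s)\|$ depends on $\frac12\sum_i\hat d_i(s)\le\frac12\sqrt N\hat\sigma$ signs, and each sign changes it by at most 4. By the bounded differences inequality, it deviates from its mean by more than $\varepsilon\hat\sigma/2$ with probability at most $2\exp(-\varepsilon^2\hat\sigma/(16\sqrt N))$. Use $\hat\sigma\ge N$ and a union bound over $\mathcal S$.

Under $H_0$ the exchanges preserve the law of the data, and they leave $\hat\sigma$ and $\hat\kappa$ unchanged. Averaging over the data gives the second claim. □

**Proof of Corollary 1.** Each $\hat d_i$ is a sum of independent Bernoulli variables, so its variance is at most its mean. Hence $\mathbb E|\hat d_i^{1/2}-(\mathbb E\hat d_i)^{1/2}|\le1$, and $\hat\sigma/\bar\sigma\to1$ in probability.

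The noise matrix $W=\Delta-\mathbb E\Delta$ satisfies
$$(1-|\mathbb E\Delta_{ij}|)\,\mathbb E|\Delta_{ij}|\le v_{ij}\le\mathbb E|\Delta_{ij}|.$$
So $\sigma\le\bar\sigma$, and $\sigma/\bar\sigma\to1$ under the additional condition. The Efron–Stein inequality gives
$$\operatorname{Var}\|W\|\le2\sum_id_i\le2\sqrt N\bar\sigma=o(\bar\sigma^2).$$
The event in question is $\{\|W\|\le k\hat\sigma\}$, so both claims follow from Theorem 1. □

### A.4 Theorem 3

**Theorem (Chen, Issa and Mourrat 2026, Remark 1.2 and Section 9).** *Let $G^\star$ be an $n\times n$ standard Gaussian matrix. At every temperature, the model $(2n)^{-1/2}x^\top G^\star y$ on $2n$ Ising spins has the same limiting free energy as the one-species model with covariance function $r^2/4$.*

The latter model is the SK model divided by $\sqrt2$. The free energy divided by $\beta$ is within $\beta^{-1}\log2$ of the expected maximum per spin. Letting $\beta\to\infty$ therefore gives
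$$\mathbb E\|G^\star\|\sim(2n)^{3/2}\,\mathsf P_*/\sqrt2=2\mathsf P_*n^{3/2}.$$

**Proof of Theorem 3.** Here $\Delta$ is a noise matrix whose nonzero variances equal $v=2p(1-p)$, and $\sigma/N\ge\sqrt{N_2v}\to\infty$. By the proof of Corollary 1, it suffices to find the limit of $\mathbb E\|\Delta\|/\sigma$.

If $N_1=N_2=n$, then $\sigma=2\sqrt v\,n^{3/2}$ and $\mathbb E\|G\|=2\sqrt v\,\mathbb E\|G^\star\|$. Lemma 1 gives the limit $2\mathsf P_*$.

In general,
$$\kappa=\frac{\sqrt{N_1}-\sqrt{N_2}}{\sqrt{N_1}+\sqrt{N_2}}.$$
If $N_1/N_2\to\infty$, then $\kappa\to1$, and the two bounds of Theorem 1 meet at $\sqrt{8/\pi}$. □
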